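\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inverse-Ackermann bounds on the occupancy of homogeneous
queueing systems under memoryless adaptive sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transmission scheduling from $n$ homogeneous queues with
on/off channels and load $\lambda<1$. The scheduler inspects at most
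$d\ge2$ queues per transmission, choosing each in light of the lengths
already seen, and keeps no memory between transmissions. Fix $d$, and
let $n\to\infty$ and then $\lambda\to1$. The mean queue length under
LCQ($d$) then has order $\log\log\frac1{1-\lambda}$. We show that the
least mean queue length among policies with a nearly uniform first
sample has order $\ell_d(\frac1{1-\lambda})$, where $\ell_2=\log^*$,
$\ell_3=\log^{**}$, and so on. With an unrestricted first sample it
lies between constant multiples of $\Lambda^{1/3}$ and $\Lambda$, where
$\Lambda=\ell_2\circ\cdots\circ\ell_d(\frac1{1-\lambda})$. The number
of samples needed to keep the mean below a given large constant is the
inverse Ackermann function of $\frac1{1-\lambda}$, up to an additive
constant. The lower bounds hold for every $n$. The policies behind the
upper bounds know $\lambda$ and treat the queues unequally.
\end{abstract}

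\section{Introduction}

We ask how short a transmitter can keep a large collection of queues
when it may read only a few queue lengths before each transmission.
The question arises in opportunistic scheduling over fluctuating
channels, where comparing all eligible queues is costly. The usual
remedy is to serve the longest of a few randomly chosen queues. This
paper bounds, from both sides, what can be gained in heavy traffic by
choosing the same number of queues more carefully.

Tassiulas and Ephremides~\cite{TE} introduced the policy LCQ, which
serves a longest connected queue. Alanyali and Dashouk~\cite{AD}
analyzed LCQ($d$), which compares $d$ uniformly chosen connected
queues, and found its equilibrium as the number $n$ of queues grows.
For fixed $d\ge2$ and load $\lambda$, their formula gives mean queue
length $\log_d\log\frac1{1-\lambda}+O(1)$. Dieker and Suk~\cite{DS}
treated sample sizes that grow with $n$, and Tsitsiklis and
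Xu~\cite{TX} a system in which a fraction of the decisions see all
queues. In the routing context, Gamarnik, Tsitsiklis and
Zubeldia~\cite{GTZ} proved a delay lower bound for symmetric policies
with limited memory and one round of queries. In static allocation of
$n$ balls to $n$ bins, $d$ choices give maximum load of order
$\log\log n$~\cite{ABKU}. V\"ocking~\cite{V} showed that nonuniform
choices drawn in advance improve only the constant, and Lenzen and
Wattenhofer~\cite{LW} obtained $\log^*n$ rounds for adaptive allocation
in a parallel model. For the scheduling problem with fixed $d$ we know
of no earlier memoryless policy that improves on the order of
LCQ($d$), and of no earlier lower bound for adaptively chosen samples.

Here we keep the model of~\cite{AD} and the resources of LCQ($d$),
namely $d$ inspections per transmission and no memory between
transmissions. We allow every policy with these resources. In
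particular a policy may use the labels of the queues, and may choose
each sample according to the lengths of the earlier ones. Let
$\eps=1-\lambda$, and let $\ell_2=\log^*,\ \ell_3=\log^{**},\dots$ be
the functions of the inverse Ackermann hierarchy.

Fix $d\ge2$, and let $n\to\infty$ and then $\eps\to0$. If the first
sample must be nearly uniform, as it is in LCQ($d$), we show that the
least mean queue length is
\[\Theta\big(\ell_d(1/\eps)\big).\]
Thus two samples achieve $\log^*(1/\eps)$, and each further sample
gains one level of the hierarchy. An unrestricted first sample does
better still. The least mean queue length is then
\[\big(\ell_2\circ\ell_3\circ\cdots\circ\ell_d(1/\eps)\big)^{\Theta(1)},\]
with the exponent between $1/3$ and $1$. So no fixed $d$ keeps the mean
bounded at all loads. The number of samples that keeps it below a given
large constant is the inverse Ackermann function of $1/\eps$, up to an
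additive constant. By Little's law the same statements hold for mean
packet delay.

The lower bounds hold for every $n$ and assume no symmetry or
monotonicity. The upper bounds concern the equilibrium of the finite
system for large $n$. Their constants are large and we make no
practical claim for the policies. These policies use the value of
$\lambda$ and keep a small fraction of the queues long. Some imbalance
is unavoidable: under every policy considered here, some queue has mean
length at least of the order of a power of $\log\log(1/\eps)$.

Our construction uses small groups of queues to absorb rare events, in
the spirit of multilevel hashing~\cite{BK}. Its analysis combines
layered induction~\cite{ABKU}, an exponential potential as
in~\cite{PTW}, and successive drift arguments as in~\cite{LGY}. The
lower bound rests on an inequality for the equilibrium distribution
(Lemma~\ref{lem.pull}) which lets us apply one decision tree repeatedly
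to the same state. This produces a lexicographically decreasing
sequence of controlled growth. Such sequences are known to have
Ackermannian length~\cite{FFSS}, and we prove the version we need.

Section~\ref{sec.model} specifies the model and the class of policies.
Section~\ref{sec.upper} constructs the policies, and
Section~\ref{sec.lower} proves the lower bounds. Section~\ref{sec.final}
contains final remarks on fairness.

\section{Queueing Model}\label{sec.model}

Packets reach $n$ queues as independent Poisson processes of rate
$\lambda=1-\eps\in[1/2,1)$. Scheduling instants form a Poisson process
of rate $n$. At each instant every queue is connected with probability
$q\in(0,1]$, independently of everything else, and at most one packet
is removed from a connected queue.

A {\em plan} is a decision tree that inspects at most $d$ distinct
queues one after another, and then serves a nonempty inspected queue or
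idles. Each of its choices is an arbitrary function of the lengths read
so far. A {\em $d$-sample policy} draws a plan at each scheduling
instant by a fixed rule, using only the current channel states and
fresh randomness. The plan inspects only connected queues. Plans are
therefore independent with a common law $\mu$, which may depend on
$n,\lambda,q$. The policy is {\em flat} if each queue is inspected
first with probability at most $2/n$. Throughout, $d\ge2$.

The vector $\bQ(t)$ of queue lengths is a Markov process on
$\mathbb{Z}_+^n$. Its generator $\cL$ has the transitions
\[\bx\to\bx+\be_i\ \mbox{ at rate }\lambda,\qquad
\bx\to\bx-\be_i\ \mbox{ at rate }
r_i(\bx)=n\,\mu\{\tau:\tau\mbox{ serves $i$ in state }\bx\}.\]
Any two states lead to a common state through arrivals, so there is at
most one equilibrium distribution $\pi$. Let $m(\bx)=n^{-1}\sum_ix_i$.
The {\em occupancy} of the policy is $W=E_\pi[m]$, or $\infty$ if $\pi$
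does not exist. Define
\[W_d(\lambda)=\limsup_{n\to\infty}\ \inf W,\]
where the infimum is over $d$-sample policies. Define
$W_d^{\rm flat}(\lambda)$ in the same way with flat policies.

LCQ($d$) is a flat $d$-sample policy. By~\cite{AD}, the limiting
fraction $\omega_k$ of queues shorter than $k$ satisfies $\omega_0=0$
and $\omega_k^d=\eps+\lambda\omega_{k-1}$. Induction gives
$\eps^{d^{-k}}\le\omega_k\le2\eps^{d^{-k}}$ for $k\ge1$. The mean
$\sum_{k\ge1}(1-\omega_k)$ is therefore $\log_d\log(1/\eps)+O(1)$.

Write $f^{(k)}$ for the $k$th iterate of $f$. For $k\in\mathbb{Z}_+$ let
\[A_1(k)=2^k,\qquad A_{j+1}(k)=A_j^{(k)}(1),\qquad
\bar A_d=A_d\circ A_{d-1}\circ\cdots\circ A_2 .\]
Their inverses are $\ell_j(y)=\min\{k:A_j(k)\ge y\}$ and
\[\Lambda_d(y)=\min\{k:\bar A_d(k)\ge y\}=\ell_2\circ\cdots\circ\ell_d(y).\]
The inverse Ackermann function is $\alpha(y)=\min\{j\ge2:A_j(3)\ge y\}$.
Each $A_j$ is strictly increasing, and $A_{j+1}\ge A_j$. We also use
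\begin{align}
&A_j^{(k)}(u)\le A_{j+1}(k+u),\label{eq.A1}\\
&2^{A_j(k)}\le A_j(k+1),\quad 2^{\bar A_j(k)}\le\bar A_j(k+1)
 &&(j\ge2),\label{eq.A2}\\
&A_j^{(k)}(u)\ge2A_{j+1}(k)^2&&(k\ge1,\ u\ge3).\label{eq.A3}
\end{align}
The first two follow from the definitions. The third follows by
iterating $A_j(2v+1)\ge2A_j(v)^2\ge2A_j(v)+1$ for $v\ge1$, which is
immediate for $j=1$ and follows from~(\ref{eq.A2}) for $j\ge2$.

\section{Reserve policies}\label{sec.upper}

\begin{theorem}\label{thm.upper}
There is an absolute constant $C_0$ such that for all $d\ge2$,
$q\in(0,1]$ and $\lambda\in[1/2,1)$,
\[W_d^{\rm flat}(\lambda)\le C_0\big(1+\ell_d(1/\eps)\big),\qquad
W_d(\lambda)\le C_0\big(1+\Lambda_d(1/\eps)\big).\]
\end{theorem}

A stable system idles at a fraction $\eps$ of the scheduling instants.
The task is thus to find a packet with probability $1-\eps$ while
holding few packets. A small group of queues can be kept long at little
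cost to the mean. If it is rarely asked for a packet, its members are
empty with exponentially small probability. Such a group can be served
in place of a sampled queue whose length is rare, and this makes the
next lower length exponentially rarer. We assign a separate group to
each protected length and apply the idea recursively.

We describe the policy for $q=1$. The queues are partitioned into
finitely many groups. An {\em auxiliary} group has a {\em share} $b$
and consists of $\lceil bn\rceil$ queues. The remaining queues form one
group, the {\em bulk}. Each group has an integer threshold $\theta$,
and the {\em weight} of an auxiliary group is $b\theta$. Let $\theta_i$
be the threshold of the group of queue $i$, and let $z_i=x_i-\theta_i$.

The policy is assembled from procedures. Each procedure owns a separate
group, and when called it acts as follows.
\begin{quote}
Inspect a uniformly chosen queue $I$ of the own group. Depending on
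$x_I$, attempt to serve another queue. If no queue has been served,
serve $I$ if $x_I>0$, and {\em fail} if $x_I=0$.
\end{quote}
All random choices are independent. It remains to specify the groups
and the attempts. Let $\delta(s)=16^{-s}$.

\medskip\noindent{\bf Reserves.}
For $j\ge1$ and $s\ge4$, the reserve $\sR_j(s)$ owns a group of share
$8\delta(s)$. A {\em $(j,k,s)$-ladder} is a list of new reserves
$\sR_j(s_1),\dots,\sR_j(s_k)$, where
\[s_l=A_j^{(k-l)}(s),\qquad 0\le l\le k.\]
The reserve $\sR_1(s)$ has threshold $2^{s+2}+1$ and makes no attempt.
For $j\ge2$, the reserve $\sR_j(s)$ has threshold $s+5$ and a
$(j-1,s,s+2)$-ladder. If $x_I=l\in[1,s]$, it calls the $l$th reserve of
that ladder. Otherwise it makes no attempt.

By induction on $j$, the reserve $\sR_j(s)$ inspects at most $j$ queues
and uses groups of total weight at most $2^{-s}$. Indeed, the bound is
clear for $j=1$. It gives weight at most $2^{1-s}$ for a
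$(j,k,s)$-ladder, and $8(s+5)\delta(s)+2^{-s-1}\le2^{-s}$.

\medskip\noindent{\bf Core.}
Fix integers $K\ge5$ and $d_0\in[2,d]$, and put
\[K_{d_0}=K,\qquad K_{j+1}=A_j(K_j),\qquad
\theta_0=1500K,\qquad H=2000\,\theta_0 .\]
The core $\sP_{d_0}$ owns the bulk, with threshold $\theta_0$, and has
a $(d_0-1,K,3K)$-ladder. The lengths $4,8,\dots,4K$ are called
{\em rungs}. If $x_I=4l$ is a rung, the core calls the $l$th reserve of
its ladder. Otherwise it samples a queue $J$ from the whole system,
each auxiliary queue being twice as likely as each bulk queue. It
serves $J$ if $z_J>\max\{z_I,0\}$.

\medskip\noindent{\bf Guards.}
For $d_0<j\le d$, the guard $\sP_j$ owns a group of share $2^{-K_j}$
and threshold $K_j+1$, and has a $(j-1,K_j,K_j^2)$-ladder. If
$x_I=l\in[1,K_j]$, it calls the $l$th reserve of its ladder. At all
other lengths, including $0$, it calls $\sP_{j-1}$. Thus $\sP_j$
inspects at most $j$ queues.

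\medskip\noindent{\bf The policy.}
Let $\eta=1.01\eps$. With probability $\eta$, sample one bulk queue
uniformly, serve it if it is longer than $H$, and idle otherwise. With
probability $1-\eta$, call $\sP_d$ and idle if it fails.

\begin{prop}\label{prop.main}
Let $q=1$, $\eps\le10^{-3}$ and $K_{d+1}\ge1/\eps$. Then the occupancy
of this policy is at most $4H+O(1/n)$ as $n\to\infty$.
\end{prop}

We prove the proposition through five lemmas, under its hypotheses. In
these proofs $n$ is large. The positive constants $c,C$ and those in
$O(\cdot)$ may depend on everything except $n$ and the state.

Let $\kappa=10^{-3}$. The auxiliary groups have total weight at most
$2^{1-3K}+\sum_{k\ge2^K}(k+2)2^{-k}<\kappa$. Hence
\begin{equation}\label{eq.weight}
\sum_{i\ {\rm auxiliary}}\theta_i\le\kappa n,
\end{equation}
and there are at most $\kappa n$ auxiliary queues. All rates $r_i$ are
$O(1)$. A queue with $z_i\le0$ can be served only as the sample $I$ of
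the procedure that owns it. In particular a bulk queue with $z_i\le0$
has $r_i\le1+2\kappa$.

The probability that a procedure is called at a scheduling instant is a
function of the state. So is the probability that it fails when called,
and this is at most the fraction of empty queues in its group.

Say that a property of states holds {\em typically} if there is a
function $U\ge0$, with $U\ge1$ wherever the property fails, such that
\begin{equation}\label{eq.U}
\cL U\le-cU+C/n,\qquad U(\bx+\be_i)\le C\big(U(\bx)+1/n\big)
\quad\mbox{for all }\bx,i.
\end{equation}
By adding such functions, finitely many typical properties typically
hold together.

\begin{lemma}\label{lem.drift}
Let $0\le V\le C$ and $|V(\bx+\be_i)-V(\bx)|\le C/n$. If typically
$\cL V^2\le-cV^2+C/n$, then typically $V<v$, for each fixed $v>0$.
\end{lemma}

\begin{proof}
The total jump rate is at most $2n$, so $\cL V^2+cV^2$ is bounded.
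Hence $\cL V^2\le-cV^2+C'U+C/n$ everywhere, for some $U$
satisfying~(\ref{eq.U}). The function $V^2/v^2+C''U$
satisfies~(\ref{eq.U}) when $C''$ is large enough.
\end{proof}

For a given group, let $F(l)$ be the fraction of its queues that have
length at most $l$.

\begin{lemma}\label{lem.comp}
Let $\rho_1,\dots,\rho_k$ be positive constants. Suppose that typically
every queue of the group with length $l\in[1,k]$ is served at rate at
most $\rho_l$. Then typically
\[F(l)\le2\sum_{u=0}^{l}\ \prod_{v=u+1}^{k}\frac{\rho_v}{\lambda},
\qquad 0\le l<k.\]
\end{lemma}

\begin{proof}
Let $F^*$ be the equilibrium distribution function of the birth-death
process on $\{0,\dots,k\}$ with birth rate $\lambda$ and death rates
$\rho_l$. The sum above is at least $F^*(l)>0$. Let $u_l=F(l)-F^*(l)$,
so that $u_{-1}=0$ and $u_k\le0$. Typically
\[\cL u_l\le\lambda(u_{l-1}-u_l)+\rho_{l+1}(u_{l+1}-u_l),\qquad0\le l<k.\]
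Set $a_0=1$, $a_{l+1}=a_l\rho_{l+1}/\lambda$ and
$V^2=\sum_{l<k}a_l(u_l^+)^2$. Summation by parts shows that typically
\[\cL V^2\le2\sum_{l<k}a_lu_l^+\cL u_l+\frac Cn
\le-2\lambda\sum_{l=0}^ka_l(u_l^+-u_{l-1}^+)^2+\frac Cn
\le-cV^2+\frac Cn.\]
Lemma~\ref{lem.drift} with a small $v$ gives $u_l\le F^*(l)$ for all
$l<k$, typically.
\end{proof}

\begin{lemma}\label{lem.reserve}
If a reserve $\sR_j(s)$ is typically called with probability at most
$\delta(s)$, then it typically fails with probability at most
$\delta(A_j(s))^2$.
\end{lemma}

\begin{proof}
All bounds in this proof hold typically. Queues of the reserve's own
group are served at rate at most $1/8$ at lengths up to the threshold
$\theta$. Lemma~\ref{lem.comp} gives $F(l)\le4^{l+1-\theta}$ for
$l<\theta$. For $j=1$ this says $F(0)\le\delta(2^s)^2$, as required.

Let $j\ge2$ and use induction on $j$. Since $F(s)\le4^{-4}$, the last
reserve of the ladder is called with probability at most
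$\delta(s+2)$. Suppose that the $l$th reserve is called with
probability at most $\delta(s_l)$. It then fails with probability at
most $\delta(s_{l-1})^2$, so a queue of length $l$ is served at rate at
most $\delta(s_{l-1})^2/8$. Lemma~\ref{lem.comp} with $k=l$ gives
$F(l-1)\le\delta(s_{l-1})^2$. For $l>1$ this bounds the probability of
calling reserve $l-1$. Descending in $l$, we reach
$F(0)\le\delta(s_0)^2$, and $s_0=A_{j-1}^{(s)}(s+2)\ge A_j(s)$.
\end{proof}

The next lemma shows that the packets do not gather in a few queues. It
assumes nothing about the state of the reserves. Let $h_L$ be the
fraction of bulk queues that are longer than $L$.

\begin{lemma}\label{lem.spread}
Typically, $h_L\ge1/50$ for every $L$ with $\theta_0\le L\le m/4$.
\end{lemma}

\begin{proof}
Let $y$ be the probability that the core is not called at a scheduling
instant, and let $\phi$ be the fraction of bulk queues at rungs. Call
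queue $i$ {\em tall} if $z_i>20m$. For such $i$, at most $n/20$ queues
$j$ have $z_j\ge z_i$. Each of the core's samples $I,J$ is one of these
with probability at most $0.1$. A tall bulk queue is therefore served
as $I$ at rate at least $0.9-y$, and as $J$ at rate at least
$0.9-\kappa-y-\phi$. For a tall auxiliary queue the latter bound is
doubled. In both cases
\begin{equation}\label{eq.tall}
r_i\ge\underline r:=(1.798-2y-2\phi)^+ .
\end{equation}

We offset $y$ and $\phi$ by two corrections. Let
$D=n^{-1}\sum_{i\ {\rm auxiliary}}x_i$. If $\sP_d$ is called but the
core is not, then some guard has sampled a nonempty queue and called a
reserve, so an auxiliary queue is served. Thus
\[\cL D\le\kappa+\eta-y\le3\kappa-y.\]
For $1\le k\le K$ let $\sigma_{4k}=1$, $\sigma_{4k+1}=2/3$ and
$\sigma_{4k+2}=1/3$, and let all other $\sigma_l$ be zero. Let $B$ be
the average of $\sum_{l\ge x_i}\sigma_l$ over the bulk, so that
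$0\le B\le2K$. The term of a queue of length $l$ has drift
$r_i\sigma_{l-1}-\lambda\sigma_l\le\sigma_{l-1}-\sigma_l+3\kappa$. The
difference $\sigma_{l-1}-\sigma_l$ is $-1$ at rungs and at most $1/3$
elsewhere. Hence
\[\cL B\le\tfrac13-\tfrac43\phi+3\kappa.\]
Put $w=22m-2D-\frac32B+3K$. Since $D\le m$ and $\cL m\ge-\eps\ge-\kappa$,
\begin{equation}\label{eq.w}
20m\le w\le22m+3K,\qquad\cL w\ge2y+2\phi-0.54 .
\end{equation}

Let $\xi_i=z_i-w$ and fix $0<\gamma\le1/20$. The jumps of $w$ are
$O(1/n)$, so
\[e^{-\gamma\xi_i}\cL e^{\gamma\xi_i}
=\lambda(e^\gamma-1)-r_i(1-e^{-\gamma})-\gamma\cL w+O(1/n).\]
If $i$ is tall, then by (\ref{eq.tall}) and (\ref{eq.w}) this is at most
\[\gamma(1-\underline r-\cL w)+2\gamma^2+O(1/n)
\le-\gamma/4+2\gamma^2+O(1/n)\le-\gamma/8.\]
If $i$ is not tall, it is at most $2\gamma$, and $\xi_i\le0$. Therefore
$\Phi_\gamma=n^{-1}\sum_ie^{\gamma\xi_i}$ satisfies
\begin{equation}\label{eq.Phi}
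\cL\Phi_\gamma\le-\tfrac\gamma8(\Phi_\gamma-24).
\end{equation}

Let $\Phi=\Phi_{1/40}$ and $\Psi=\Phi_{1/20}\ge\Phi^2$. A transition at
queue $i$ changes $\Phi$ by at most $C(\Phi+e^{\xi_i/40})/n$, and
changes $\Psi$ by a bounded factor. The squares of these changes in
$\Phi$ sum over $i$ to $O(\Psi/n)$. So $V=(\Phi-24)^+$ satisfies
$\cL V^2\le-cV^2+C\Psi/n$ and
$V^2(\bx+\be_i)\le2V^2(\bx)+C\Psi(\bx)/n$. By (\ref{eq.Phi}) for
$\Psi$, the function $V^2+C'\Psi/n$ satisfies~(\ref{eq.U}) when $C'$ is
large enough. Thus typically $\Phi\le25$, and then
$n^{-1}\sum_i\xi_i^+\le1000$.

In such a state, apply $x_i\le\theta_i+w+\xi_i^+$ to the auxiliary
queues and to the bulk queues longer than $L$. With~(\ref{eq.weight})
this gives
\[m\le L+\kappa+(h_L+\kappa)w+1000.\]
If $\theta_0\le L\le m/4$, then $L+\kappa+1000\le m/2$ and $w\le23m$.
Hence $h_L\ge1/46-\kappa\ge1/50$.
\end{proof}

Let $f_j$ be the failure probability of $\sP_j$. The drift of $m$ is
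the probability of idling minus $\eps$, that is,
\begin{equation}\label{eq.m}
\cL m=\eta(1-h_H)+(1-\eta)f_d-\eps .
\end{equation}

\begin{lemma}\label{lem.fail}
Typically $f_j\le\delta(K_{j+1}^2)^2$ for $d_0\le j\le d$.
\end{lemma}

\begin{proof}
If $m\le5\theta_0$, then $h_H\le2m/H\le1/200$, and (\ref{eq.m}) gives
$\cL m\ge\eps/250$. Lemma~\ref{lem.drift} applied to $(5\theta_0-m)^+$
shows that typically $m\ge4\theta_0$. The remaining bounds in this
proof hold typically.

Consider the core. Lemma~\ref{lem.spread} gives $h_{\theta_0}\ge1/50$.
A bulk queue with length in $(4K,\theta_0]$ is served only if
$z_J\le0$, hence at rate at most
\[(1+2\kappa)\big(1-(1-2\kappa)/50\big)\le0.99\lambda.\]
At lengths up to $4K$ the rate is at most $2\le4\lambda$. Since
$0.99^{70}<1/2$, Lemma~\ref{lem.comp} gives
\[F(4K)\le2^{8K+2}\,0.99^{1496K}\le\delta(3K)=\delta(s_K).\]
Suppose $F(4l)\le\delta(s_l)$, where $1\le l\le K$. By
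Lemma~\ref{lem.reserve} the $l$th reserve fails with probability at
most $\delta(s_{l-1})^2$. A bulk queue of length $4l$ is then served at
rate at most $2\delta(s_{l-1})^2$. Lemma~\ref{lem.comp} with $k=4l$ gives
\[F(4l-4)\le F(4l-1)\le2^{8K+2}\delta(s_{l-1})^2\le\delta(s_{l-1}).\]
Hence $f_{d_0}\le F(0)\le\delta(s_0)$, and $s_0\ge2K_{d_0+1}^2$
by~(\ref{eq.A3}).

Now consider a guard $\sP_j$, and assume the lemma for $j-1$. Let $F$
and $s_l$ refer to the group and ladder of $\sP_j$. Up to the
threshold, queues of this group are served at rate at most $2^{K_j}$.
Suppose that the procedure called at length $l+1$ fails with
probability at most $\delta(s_l)^2$. For $l=K_j$ this is the assumed
bound on $f_{j-1}$. Lemma~\ref{lem.comp} with $k=l+1$ gives
\[F(l)\le2(l+1)\,2^{(K_j+1)(l+1)}\delta(s_l)^2
\le16^{K_j^2}\delta(s_l)^2\le\delta(s_l).\]
If $l\ge1$, Lemma~\ref{lem.reserve} now yields the supposition for
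$l-1$. Hence $f_j\le F(0)\le\delta(s_0)$, and $s_0\ge2K_{j+1}^2$
by~(\ref{eq.A3}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.main}]
Since $K_{d+1}\ge1/\eps$, Lemma~\ref{lem.fail} shows that typically
$f_d\le\eps/200$. By Lemma~\ref{lem.spread} and~(\ref{eq.m}), it is
therefore typically true that
\[m\ge4H\quad\Longrightarrow\quad
\cL m\le(1.01\cdot0.98+0.005-1)\eps\le-\eps/200.\]
Let $U$ be the corresponding function in~(\ref{eq.U}), and let
$Y=(m-4H)^+$. In every state
\begin{align*}
\cL Y^2&\le-\eps Y/100+3YU+2/n,\\
\cL(YU)&\le Y\cL U+\frac\lambda n\sum_iU(\bx+\be_i)
\le-cYU+C\big(U+(Y+1)/n\big).
\end{align*}
For suitable constants $C',C''$ and large $n$, the function
$V=Y^2+C'YU+C''U$ thus satisfies $\cL V\le-\eps Y/200+O(1/n)$. As
$V\ge0$, Dynkin's formula with localization gives, from any initial state,
\[\limsup_{t\to\infty}\frac1t\int_0^tE[Y(\bQ(s))]\,ds=O(1/n).\]
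The sublevel sets of $Y$ are finite, so the time-averaged laws are
tight. Any limit point is the equilibrium distribution, and
$E_\pi[Y]=O(1/n)$ by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
We first reduce to $q=1$. With probability tending to one, every group
has at least $d$ connected queues. Skip the scheduling instant if this
is not so, and skip further instants at random so that the total
probability of skipping is $\eps/2$. At the other instants, draw from
each group a uniform ordered list of $d$ distinct connected queues.
Averaged over the channel states, these lists are independent and
uniform among all ordered $d$-tuples of distinct members of the groups.
To sample a group $G$, repeat each of its previously drawn queues with
probability $1/|G|$, and otherwise take the next queue on its list. The
samples are then independent and uniform.

After a change of time scale we obtain exactly the system with $q=1$
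and load $1-\eps'=\lambda/(1-\eps/2)$, where $\eps'\ge\eps/2$. If
$\eps'>10^{-3}$, a single uniform sample from all queues gives
occupancy below $1000$. Otherwise apply Proposition~\ref{prop.main}
with $\eps'$. The choice $d_0=d$ and $K=\ell_d(1/\eps)+5$ gives a flat
policy with $K_{d+1}=A_d(K)$. The choice $d_0=2$ and
$K=\Lambda_d(1/\eps)+5$ gives $K_{d+1}=\bar A_d(K)$. In both cases
$K_{d+1}\ge2/\eps\ge1/\eps'$ by~(\ref{eq.A2}), and $4H$ is an absolute
multiple of $K$.
\end{proof}

\section{Arbitrary $d$-sample policies}\label{sec.lower}

\begin{theorem}\label{thm.lower}
Let $n\ge1$, $d\ge2$, $q\in(0,1]$ and $\lambda\in[1/2,1)$. Let $W$ be
the occupancy of a $d$-sample policy.

a) $\Lambda_d(1/\eps)\le C_1d\,(1+W)^3$, where $C_1$ is an absolute
constant.

b) If the policy is flat, then $\ell_d(1/\eps)\le32(W+d)$.
\end{theorem}

Assume $W<\infty$ and put $M=1+W$. Let $\bQ(t)$, $t\in\mathbb{R}$, be
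in equilibrium. Let $\nu=\pi\times\mu$ be the law of the pair
$(\bx,\tau)$ formed by the state and the plan at a scheduling instant.
Flow balance for queue $i$ reads
$E[r_i(\bQ);\,Q_i=k+1]=\lambda P(Q_i=k)$. Summing gives, for integers
$L\ge1$,
\begin{equation}\label{eq.flow}
\nu(\tau\mbox{ idles})=\eps,\qquad
\nu(\tau\mbox{ serves a queue longer than }L)\le M/L .
\end{equation}

If $\tau$ serves queue $i$ in state $\bx$, let
$S(\bx,\tau)=(\bx-\be_i,\tau)$. The map $S$ is undefined on pairs that
idle. Iterating $S$ executes one plan repeatedly with no arrivals,
which the actual system may almost never do. The next lemma
nevertheless limits how quickly this can lead to a rare event.

\begin{lemma}\label{lem.pull}
For every measurable set $\cB$ of pairs,
$\nu(S^{-1}\cB)\le2d\sqrt{\nu(\cB)}$.
\end{lemma}

\begin{proof}
Let $Y_i(t)$ be the integral of $r_i(\bQ(\cdot))$ from the latest
inspection of queue $i$ up to time $t$. Let $P^i_s(\bx,\by)$ be the
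probability of moving from $\bx$ to $\by$ in time $s$ with no
inspection of $i$. The length of an uninspected queue influences
nothing. So $P^i_s(\bx,\by)=P^i_s(\bx-\be_i,\by-\be_i)$ whenever
$x_i,y_i\ge1$. For $y_i\ge1$ it follows that
\begin{align}
E[Y_i(0);\,\bQ(0)=\by]
&=\int_0^\infty\sum_{\bx}\pi(\bx)r_i(\bx)P^i_s(\bx,\by)\,ds\nonumber\\
&=\int_0^\infty\sum_{\bx:\,x_i\ge1}\pi(\bx)r_i(\bx)
P^i_s(\bx-\be_i,\by-\be_i)\,ds\ \le\ \pi(\by-\be_i).\label{eq.shift}
\end{align}
The inequality holds because the last integral is the probability that
$\bQ(0)=\by-\be_i$ and that $i$ was served at its latest inspection.

Let $\beta>0$. Between two consecutive inspections of $i$, the integral
of $r_i(\bQ(t))1\{Y_i(t)\le\beta\}$ is at most $\beta$. Inspections
occur at total rate at most $dn$. Averaging over a long time interval
gives
\begin{equation}\label{eq.young}
\sum_iE[r_i(\bQ(0));\,Y_i(0)\le\beta]\le\beta dn.
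\end{equation}

Let $p_i(\by)$ be the $\mu$-measure of the plans $\tau$ that serve $i$
in $\by$ and have $(\by-\be_i,\tau)\in\cB$. Then $p_i\le r_i/n$. Split
according to whether $Y_i(0)\le\beta$, and use (\ref{eq.young}) and
(\ref{eq.shift}):
\[\nu(S^{-1}\cB)=\sum_iE[p_i(\bQ(0))]
\le\beta d+\frac1\beta\sum_i\sum_{\by:\,y_i\ge1}\pi(\by-\be_i)p_i(\by).\]
A plan that inspects $i$ in $\by$ also inspects it in $\by-\be_i$. So
the double sum counts each pair of $\cB$ at most $d$ times, and it is
at most $d\,\nu(\cB)$. Minimizing over $\beta$ proves the lemma.
\end{proof}

We next find pairs from which to start the iteration. Say that a queue
is {\em passed over} if it is inspected and not served.

\begin{lemma}\label{lem.start}
Let $T=10^6M^2$ and $a=\lceil16dTM\rceil$. With $\nu$-probability at
least $1/a$, the plan passes over a queue of length at most $a$ and
serves no queue longer than $a$.
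\end{lemma}

\begin{proof}
At least $n/2$ queues have $E[Q_i]\le2M$. Fix one of them. Run two
equilibrium copies $\bQ,\bQ'$ on $[0,T]$ with the same initial state,
scheduling instants and plans, and the same arrivals to queues other
than $i$. The arrivals to $i$ are independent in the two copies, and
their numbers are $N$ and $N'$.

Until $i$ is passed over in one of the copies, they agree outside
coordinate $i$ and serve $i$ at the same instants. If this lasts until
time $T$, then $N-N'=Q_i(T)-Q_i'(T)$. In that case one of the events
\[Q_i(T)>20M,\qquad Q_i'(T)>20M,\qquad|N-N'|\le20M\]
occurs. The first two have probability at most $0.1$ each by Markov's
inequality. The third has probability at most $41M/\sqrt{\lambda T}<0.1$,
since $P(N=k)\le1/\sqrt{\lambda T}$ for every $k$. By symmetry, $i$ is
passed over in the first copy with probability at least $0.35$.

Throughout $[0,T]$ we have $Q_i\le Q_i(0)+N$, which exceeds $a$ with
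probability at most $(2M+T)/a\le0.1$. So with probability at least
$1/4$, queue $i$ is passed over while its length is at most $a$. The
expected number of such events over all queues is at least $n/8$. The
expected number of scheduling instants is $nT$, and each accounts for
at most $d$ events. Hence a queue of length at most $a$ is passed over
with $\nu$-probability at least $1/(8dT)$. By~(\ref{eq.flow}),
excluding the pairs that serve a queue longer than $a$ leaves
probability at least $1/(16dT)\ge1/a$.
\end{proof}

\begin{lemma}\label{lem.orbit}
Let $a\ge\max\{4,d,M\}$ be an integer and let $\nu(\cI)\ge1/a$. Suppose
that for each pair in $\cI$ that does not idle, one of the first $d-1$
inspected queues has length at most $a$. Then
$1/\eps\le\bar A_d(4a+3d)$. If this can always be taken to be the first
inspected queue, then $1/\eps\le A_d(4a+6)$.
\end{lemma}

\begin{proof}
Let $\Gamma(u)=2^{4^u}$. For $u\ge4$, both $4\Gamma(u)$ and
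$u+1+\Gamma(u+1)$ are at most $A_1^{(3)}(u)$. Let $N\ge0$ be the least
integer with $\Gamma(a+N)>1/\eps$. If $N=0$, both claims follow
from~(\ref{eq.A2}), so assume $N\ge1$.

For $0\le t<N$, let $\cB_t$ be the set of pairs that idle or serve a
queue longer than $\Gamma(a+t)$. By~(\ref{eq.flow}),
$\nu(\cB_t)\le(M+1)/\Gamma(a+t)\le\Gamma(a+t)^{-1/2}$. Iterating
Lemma~\ref{lem.pull} gives
\begin{equation}\label{eq.iter}
\nu(S^{-t}\cB)\le4d^2\,\nu(\cB)^{2^{-t}}
\end{equation}
for every measurable $\cB$. Consequently
\[\sum_{t<N}\nu(S^{-t}\cB_t)\le4d^2\sum_{t\ge0}2^{-4^a2^{t-1}}
\le8a^2\,2^{-4^a/2}<1/a .\]
So some pair in $\cI$ lies in none of the sets $S^{-t}\cB_t$. Apply $S$
to it $N$ times, and number the steps $a,a+1,\dots,a+N-1$. Step $u$
serves a queue of length at most $\Gamma(u)$. The rest of the proof is
deterministic.

The $p$th inspected queue has {\em rank} $d+1-p$, and a step has the
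rank of the queue it serves. A {\em $j$-run} is an interval $[v,v')$ of
steps of rank at most $j$. During a $j$-run the queues of higher rank
keep their identities and lengths. The queue of rank $j$ therefore
stays the same, and each step of rank $j$ shortens it by one. We claim
that for $u\ge4$,
\begin{equation}\label{eq.run}
\mbox{every $j$-run $[v,v')$ with $v\le u+1$ has } v'\le A_j^{(3)}(u).
\end{equation}

For $j=1$ we have $v'\le v+\Gamma(v)\le A_1^{(3)}(u)$.
Assume~(\ref{eq.run}) for $j$, and consider a $(j+1)$-run $[v,v')$ with
$k$ steps of rank $j+1$. Let $v_1$ be the first of them, or $v'$ if
$k=0$. Then $k\le\Gamma(v_1)$. Each of these $k$ steps is followed by a
possibly empty $j$-run. By (\ref{eq.run}) and (\ref{eq.A1}),
\begin{equation}\label{eq.step}
v'\le A_j^{(3k)}(v_1)\le A_{j+1}(3k+v_1)\le A_{j+1}\big(A_1^{(3)}(v_1)\big).
\end{equation}
If $v\le u+1$, then $v_1\le A_j^{(3)}(u)$, so
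$A_1^{(3)}(v_1)\le A_j^{(6)}(u)\le A_{j+1}(u+6)\le A_{j+1}^{(2)}(u)$.
This proves~(\ref{eq.run}).

Let $[a,t_j)$ be the longest $j$-run that starts at $a$, so that
$t_d=a+N$. By hypothesis the queue of some rank $j_0\ge2$ initially has
length at most $a$. Thus $[a,t_{j_0})$ has at most $a$ steps of rank
$j_0$. By (\ref{eq.run}) and the first inequality of~(\ref{eq.step}),
\[t_{j_0}\le A_{j_0-1}^{(3a+3)}(a)\le A_{j_0}(4a+3)\le\bar A_{j_0}(4a+3).\]
For $j_0\le j<d$, (\ref{eq.step}) gives
$t_{j+1}\le A_{j+1}(A_1^{(3)}(t_j))$. By~(\ref{eq.A2}),
$t_j\le\bar A_j(u)$ then implies $t_{j+1}\le\bar A_{j+1}(u+3)$. Hence
$t_d\le\bar A_d(4a+3d-3)$, and $t_d\le A_d(4a+3)$ if $j_0=d$. Finally
$1/\eps<\Gamma(t_d)\le A_1^{(3)}(t_d)$, and (\ref{eq.A2}) gives both
claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
For a), take $a$ as in Lemma~\ref{lem.start} and let $\cI$ be the event
of that lemma. A pair in $\cI$ that does not idle inspects two queues
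of length at most $a$: one that is passed over and one that is served.
One of them is among the first $d-1$. Lemma~\ref{lem.orbit} gives
$\Lambda_d(1/\eps)\le4a+3d\le C_1dM^3$.

For b), take $a=\lceil8M\rceil+d$. The first inspected queue is chosen
independently of the state. Under a flat policy it is therefore longer
than $a$ with probability at most $2M/a\le1/4$. Let $\cI$ be the
complementary event. Lemma~\ref{lem.orbit} gives
$\ell_d(1/\eps)\le4a+6\le32W+4d+42\le32(W+d)$.
\end{proof}

\begin{cor}
Let $q\in(0,1]$.

a) For fixed $d\ge2$, as $\lambda\to1$,
\[W_d^{\rm flat}(\lambda)=\Theta\big(\ell_d(1/\eps)\big),\qquad
\Omega\big(\Lambda_d(1/\eps)^{1/3}\big)\le W_d(\lambda)
\le O\big(\Lambda_d(1/\eps)\big).\]

b) For fixed $w\ge4C_0$, as $\lambda\to1$,
\[\min\{d\ge2:W_d(\lambda)\le w\}=\alpha(1/\eps)+O(1).\]
\end{cor}

\begin{proof}
Part a) combines Theorems~\ref{thm.upper} and~\ref{thm.lower}. For b),
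if $d=\alpha(1/\eps)$ then $\ell_d(1/\eps)\le3$, so
$W_d(\lambda)\le W_d^{\rm flat}(\lambda)\le4C_0$. Conversely, let
$W_d(\lambda)\le w$. By Theorem~\ref{thm.lower} and~(\ref{eq.A1}),
$1/\eps\le\bar A_d(u)\le A_{d+1}(u+d)$ for some $u=O(d)$. For $j\ge2$
we have $A_{j+1}(3)=A_j(4)=A_{j-1}(A_j(3))$ and $A_j(3)\ge2^j$. So
$\alpha(1/\eps)\le j+1$ as soon as $j\ge d+2$ and $2^j\ge u+d$. This
holds for some $j=d+O(1)$.
\end{proof}

\section{Final remarks: fair policies}\label{sec.final}

The policies of Section~\ref{sec.upper} lower the mean by letting a few
queues grow long. Lemma~\ref{lem.pull} shows that their performance
cannot be offered to every queue at once.

\begin{prop}
If a $d$-sample policy has $E_\pi[Q_i]\le M$ for every $i$, where
$M\ge1$ is an integer, then $\log_2\log_2(1/\eps)\le2(3dM)^{2^d-1}$.
\end{prop}

\begin{proof}
Let $N_1=1$, $L_p=2dMN_p$ and $N_{p+1}=N_p(L_p+1)$. Then $N=N_{d+1}$
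satisfies $2d<N\le(3dM)^{2^d-1}$. For a given plan, at most $N_p$
queues can be inspected in position $p$ after lengths bounded by
$L_1,\dots,L_{p-1}$ have been read. By Markov's inequality, with
$\nu$-probability at least $1/2$ all these queues have length at most
$L_p$, for every $p\le d$.

On this event, as $S$ is iterated, the vector of lengths read (padded
with zeros) stays in a box of $N$ points and strictly decreases in
lexicographic order. So the plan idles after fewer than $N$ steps. By
(\ref{eq.flow}) and (\ref{eq.iter}), $1/2\le4d^2N\eps^{2^{-N}}$. Hence
$\log_2(1/\eps)\le2^N\log_2(8d^2N)\le4^N$.
\end{proof}

In particular, for fixed $d$, a policy that treats the queues
symmetrically can improve on LCQ($d$) by at most a power. Two questions
remain open. One is the exact order of $W_d$ between $\Lambda_d^{1/3}$
and $\Lambda_d$. The other is whether Theorem~\ref{thm.lower} extends
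to schedulers that carry a few bits from one transmission to the next,
a case that Lemma~\ref{lem.pull} does not cover.

\end{document}
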